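# How Many Plans Does Coherent Risk Need? Tight Bounds on the Value of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

*RiskZero* optimizes a risk measure by searching for one deterministic plan. This is justified for coherent distortion measures, but under other coherent measures a lottery over plans can be strictly better. We quantify the difference for law-invariant measures in finite Markov decision processes with returns in $[0,1]$. A lottery's risk value exceeds the average value of its plans by at most $1/4$, and this constant is sharp. In the worst case, lotteries over $k$ plans lose $\Theta(1/k)$ against unrestricted randomization, and equally weighted ones lose $\Theta(1/\sqrt k)$. Our main result determines how the loss depends on sensitivity to rare events. Among coherent measures that charge at most $m(u)$ for a total failure of probability $u$, the worst-case loss of $k$ plans has order
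$$\Big(\frac1k\sum_{l=1}^k\sqrt{m(2^{-l})/l}\Big)^2.$$
The constants are absolute, and the result holds for every nondecreasing $m\le1$ with $m(u)/u$ nonincreasing and $m(1/2)=1$.

## 1. Introduction

Tossing a coin before acting seems an odd way to be careful, since it adds uncertainty to an uncertain outcome. Yet two plans may fail in different ways. A lottery between them dilutes each kind of failure, and an agent that fears both may prefer the lottery to either plan.

*RiskZero* (Yassin & Wen, 2026) relies on the absence of this effect. It maximizes *expected risk*, the average risk value of the trajectories a policy selects. Its analysis shows that true risk never exceeds this average (their Lem. D.1), so a deterministic maximizer of expected risk is optimal (their Props. 3.1 and 3.3). These proofs concern coherent *distortion* measures, such as conditional value-at-risk (CVaR). The method itself only needs to evaluate return distributions, and its stated aim covers arbitrary coherent measures.

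The guarantee cannot extend unchanged: Delage et al. (2019) showed that randomization can help under mean–semideviation. Their result is qualitative. It leaves open how much a single plan can lose, and how many plans repair the loss. Finite-dimensional arguments do not settle this, because a coherent measure can depend on infinitely many tail statistics at arbitrarily small probabilities.

For law-invariant measures and returns in $[0,1]$, we show that ❶ true risk exceeds expected risk by at most $1/4$ under deterministic dynamics, with a sharp constant. The best single plan can lose more than $0.17$, and it has no multiplicative guarantee. We then show that ❷ $k$ plans lose $\Theta(1/k)$ in the worst case, while ❸ $k$ equally likely plans lose $\Theta(1/\sqrt k)$. Finally, ❹ we determine the worst-case loss, up to absolute constants, under every normalized bound on sensitivity to rare events. All lower bounds hold in one-step problems, and all upper bounds allow stochastic dynamics.

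## 2. Preliminaries

**Plans and Lotteries.** We consider finite-horizon Markov decision processes (MDPs) with finitely many states and actions, random rewards, and returns in $[0,1]$. As in *RiskZero*, policies choose actions from the state–action history. A *plan* is a deterministic policy.

Policies generate the same return laws as *lotteries* over plans (Kuhn, 1953). If the plans have returns $X_i$, the lottery with weights $w_i$ has a return $Z$ with distribution function $F_Z=\sum_iw_iF_{X_i}$. We identify plans and lotteries with their returns. A *$k$-lottery* has at most $k$ nonzero weights. It is *uniform* if all weights are multiples of $1/k$. Under deterministic dynamics, expected risk is $\sum_iw_i\psi[X_i]$.

**Quantifying Risk.** Larger risk values are better. Let $q_X$ be the quantile function of $X$, with $q_X(0)=0$, and let $S_X(b)=\mathbb E(b-X)_+$ be its *shortfall* at threshold $b$. Its CVaR at level $\alpha\in(0,1]$ is
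$$C_X(\alpha)=\frac1\alpha\int_0^\alpha q_X(u)\,du=\max_{b\in\mathbb R}\Big\{b-\frac{S_X(b)}\alpha\Big\}.\tag{1}$$
The maximum is attained at $b$ whenever $\alpha=F_X(b)>0$ (Rockafellar & Uryasev, 2000).

For a finite measure $\mu$ on $(0,1]$, set $g_\mu(u)=\int\min\{1,u/\alpha\}\,d\mu(\alpha)$. If $\mu$ is a probability measure, it defines the coherent distortion measure
$$\psi_\mu[X]=\int C_X\,d\mu=1-\int_0^1g_\mu(F_X(x))\,dx.\tag{2}$$

Let $\mathcal C$ be the class of law-invariant *convex* risk measures. In our convention, these are the normalized, monotone, translation-invariant and concave functionals on bounded variables over an atomless space. Let $\mathcal R\subset\mathcal C$ contain the positively homogeneous, or *coherent*, ones. The members of $\mathcal C$ are exactly the functionals
$$\psi[X]=\inf_{\mu\in\mathcal M}\{\psi_\mu[X]+\operatorname{pen}(\mu)\},\tag{3}$$
where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$ and $\inf\operatorname{pen}=0$. The members of $\mathcal R$ are those with a representation in which $\operatorname{pen}\equiv0$ (Kusuoka, 2001; Frittelli & Rosazza Gianin, 2005; Jouini et al., 2006). Consequently,
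$$\psi[Z]-\psi[X]\le\sup_{\mu\in\mathcal M}\big(\psi_\mu[Z]-\psi_\mu[X]\big).\tag{4}$$

**Sensitivity to Rare Events.** Let $B_u$ equal $0$ with probability $u$ and $1$ otherwise. A measure $\psi\in\mathcal R$ charges
$$m_\psi(u):=1-\psi[B_u]=\sup_{\mu\in\mathcal M}g_\mu(u)$$
for this failure. A *modulus* is a nondecreasing function $m:(0,1]\to(0,1]$ such that $m(u)/u$ is nonincreasing and $m(1/2)=1$. In particular, $m(u)\ge\min\{1,2u\}$. Define
$$\mathcal R_m=\{\psi\in\mathcal R:m_\psi\le m\}.$$
The modulus $m\equiv1$ gives all of $\mathcal R$. Every $\psi\in\mathcal R$ lies in $\mathcal R_m$ for the modulus $m=\min\{1,2m_\psi\}$.

**Problem Formulation.** For a class $\Psi$ of risk measures, the worst-case loss of $k$ plans is
$$\Gamma_k(\Psi)=\sup_{\psi\in\Psi,\ \text{MDP}}\Big(\sup_{\text{lotteries }Z}\psi[Z]-\sup_{k\text{-lotteries }X}\psi[X]\Big).$$
We write $\Gamma_k^{\rm unif}$ when $X$ must be uniform. Under deterministic dynamics, a deterministic maximizer of expected risk is a best plan. Thus $\Gamma_1$ is the worst-case loss of the policy that *RiskZero* targets.

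## 3. The Value of Randomization

We first bound how far true risk can rise above expected risk.

> **Theorem 3.1** (One plan). *For every $\psi\in\mathcal C$ and every lottery,*
> $$\psi[Z]\le\sum_iw_i\psi[X_i]+\tfrac14.$$
> *The constant is sharp even within $\mathcal R$. Moreover,*
> $$\Gamma_1(\mathcal C)=\tfrac14,\qquad\tfrac4{23}\le\Gamma_1(\mathcal R)\le\tfrac14.$$
> *For every $t\in(0,1)$, some $\psi\in\mathcal R$ and some two-action MDP have a lottery worth at least $t/2$ and no plan worth more than $t^2$.*

The proof is in App. B.1. Better search cannot remove this loss, since it affects every deterministic output. Keeping several plans does reduce it.

> **Theorem 3.2** (Several plans). *For every $k\ge1$,*
> $$\frac1{4k}\le\Gamma_k(\mathcal C)\le\frac1{k+1},\qquad\frac1{8k}\le\Gamma_k(\mathcal R)\le\frac1{k+1}.$$

This rate requires freedom to choose the weights. An ensemble sampled uniformly must be quadratically larger.

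> **Theorem 3.3** (Equal weights). *For every $k\ge1$,*
> $$\frac1{8\lceil\sqrt k\rceil}\le\Gamma_k^{\rm unif}(\mathcal R)\le\Gamma_k^{\rm unif}(\mathcal C)\le\frac2{\sqrt k}.$$

Both are proved in App. B.2. In the worst case, loss $\varepsilon$ therefore takes $\Theta(1/\varepsilon)$ plans, or a fixed budget of $2\log_2(1/\varepsilon)+O(1)$ fair coin flips.

These lower bounds use measures that react to extremely rare events. Our main result shows how the loss falls when that sensitivity is limited.

> **Theorem 3.4** (Every modulus). *There is an absolute constant $c>0$ such that, for every modulus $m$ and every $k\ge1$,*
> $$c\,\frac{\Lambda_k(m)^2}{k^2}\le\Gamma_k(\mathcal R_m)\le128\,\frac{\Lambda_k(m)^2}{k^2},\qquad\Lambda_k(m)=\sum_{l=1}^k\sqrt{\frac{m(2^{-l})}{l}}.$$

The proof is in App. C. The upper bounds in Thms. 3.2–3.4 hold simultaneously over the class: given $Z$, a single $k$-lottery achieves the bound for every measure in it.

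## 4. Constructions

**Compressing a Lottery.** Shortfalls are linear in the lottery weights. We can therefore reduce any lottery to $k$ plans without increasing its shortfall at $k$ chosen thresholds. Between thresholds, the CVaR error is at most a gap in return times a relative gap in probability. The upper bounds come from placing the thresholds well.

**The Staircase.** Fix $0\le a_1<\dots<a_{N+1}=1$ and $0<\eta<1/2$. Put $d_i=a_{i+1}-a_i$ for $1\le i\le N$ and $p_i=\eta^{N+1-i}$ for $0\le i\le N$. The *staircase* is the one-step MDP whose action $i\in\{1,\dots,N\}$ returns
$$X_i=\begin{cases}0&\text{with probability }p_0,\\ a_i&\text{with probability }p_i,\\ 1&\text{otherwise.}\end{cases}$$
Each plan fails at its own probability scale. A sparse lottery must overweight some plan, and CVaR at that plan's scale detects this.

**Limited Sensitivity.** A measure in $\mathcal R_m$ may be unable to react to the rarest steps. For Thm. 3.4, we instead use groups of closely spaced steps, one group for each of several doubly exponential probability ranges. A sparse lottery must divide its plans among the groups, and one distortion collects its errors across all of them.

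## 5. Examples

Evaluating $\Lambda_k$ gives the following rates. Except in the first row, constants may depend on $m$.

| Modulus $m(u)$ | Order of $\Gamma_k(\mathcal R_m)$ |
|---|---|
| $\min\{1,Lu\}$, $L\ge2$ | $\min\{k,\log L\}/k^2$ |
| $\asymp u^p$ near $0$, $0<p\le1$ | $k^{-2}$ |
| $\asymp\log^{-p}(1/u)$ near $0$, $p>1$ | $k^{-2}$ |
| $\asymp\log^{-1}(1/u)$ near $0$ | $k^{-2}\log^2(k+1)$ |
| $\asymp\log^{-p}(1/u)$ near $0$, $0\le p<1$ | $k^{-1-p}$ |

The loss is $O(k^{-2})$ exactly when $\sum_l\sqrt{m(2^{-l})/l}<\infty$. The Dini condition $\sum_lm(2^{-l})<\infty$ is not enough. For instance, $m(2^{-l})\asymp1/(l\log^2l)$ satisfies it, yet gives a loss of order $(\log\log k)^2/k^2$.

## 6. Related Work

***Randomized decisions.*** The closest work is Delage et al. (2019). They identify mixture quasiconcavity, in the loss convention, as a condition under which randomization is useless, and they give measures that violate it. The existence of a gap is thus due to them. Delage & Saif (2022) bound the value of randomization in mixed-integer problems under distributional ambiguity. We are not aware of earlier sharp bounds over all law-invariant coherent measures, or of rates in the number of plans.

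***Risk-sensitive RL.*** Deterministic policies on an augmented state space are optimal for CVaR (Bäuerle & Ott, 2011; Wang et al., 2023). Yassin & Wen (2026) prove deterministic optimality for coherent distortions. Thm. 3.1 gives the best additive extension of their mixture inequality to all law-invariant coherent measures.

***Sparse mixtures.*** Lem. A.2 is the standard vertex argument behind sparse solutions of constrained MDPs (Feinberg & Shwartz, 1996). Second-order stochastic dominance imposes a continuum of shortfall constraints (Dentcheva & Ruszczyński, 2003), and Thm. 3.2 can be read as an approximate Carathéodory theorem for that order. The exponent $2$ is familiar from polygonal approximation of convex functions (Rote, 1992). Our rounding of weights follows Jefferson's apportionment method (Balinski & Young, 1982).

***Preference robustness.*** Our hard measure for Thm. 3.4 is the most pessimistic one consistent with a stated value of $Z$. This idea comes from preference-robust optimization (Armbruster & Delage, 2015; Delage & Li, 2018).

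## 7. Conclusion

For law-invariant coherent measures and returns in $[0,1]$, a single plan can lose a constant fraction of the return range. A lottery over $k$ plans has worst-case loss between order $k^{-2}$ and order $k^{-1}$. Where it falls is determined by how much the measures charge for rare failures, with no dependence on the size of the MDP.

**Limitations and Future Work.** We have not found the exact value of $\Gamma_1(\mathcal R)$ within $[4/23,1/4]$, or the best constants in Thms. 3.2–3.4. The hard measures depend on $k$, so a fixed measure may need fewer plans. Our upper bounds compress a given lottery and do not give an efficient way to find an optimal one.

## Outline of Appendix

App. A proves three tools for the upper bounds and three for the lower bounds. App. B proves Thms. 3.1–3.3, and App. C proves Thm. 3.4. Throughout, $\delta_\alpha$ is the point mass at $\alpha$.

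## A. Supporting Lemmas

> **Lemma A.1.** *Let $\mu$ be a probability measure, and let $u,v\in(0,1]$. Then*
> $$g_\mu(u)-g_\mu(v)\le(1-v/u)_+\le u/(4v).$$

*Proof.* If $v\ge u$, the left side is nonpositive. Otherwise, concavity gives $g_\mu(v)\ge(v/u)g_\mu(u)$, and $g_\mu(u)\le1$. The second inequality follows from $(u-2v)^2\ge0$. □

> **Lemma A.2.** *Given a lottery $Z$ and at most $k$ thresholds, some $k$-lottery $X$ satisfies $S_X\le S_Z$ at each of them.*

*Proof.* Repeat thresholds if necessary to obtain $b_1,\dots,b_k$. Minimize $S_X(b_k)$ over nonnegative weights summing to one, subject to $S_X(b_j)=S_Z(b_j)$ for $j<k$. This linear program is bounded, and $Z$ is feasible. It has $k$ equality constraints, so an optimal vertex has at most $k$ nonzero weights. □

> **Lemma A.3.** *If $S_X(b)\le S_Z(b)$ and $b\le q_Z(\alpha)$, then*
> $$C_Z(\alpha)-C_X(\alpha)\le\frac1\alpha\int_0^\alpha(q_Z(u)-b)_+\,du.$$

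*Proof.* By (1), $C_X(\alpha)\ge b-S_Z(b)/\alpha$. Since $b\le q_Z(\alpha)$, we have $S_Z(b)=\int_0^\alpha(b-q_Z)_+$. Subtract from $C_Z(\alpha)=\alpha^{-1}\int_0^\alpha q_Z$. □

> **Lemma A.4.** *In the staircase, every lottery has $C(p_0)=0$ and $C(1)\ge1-2\eta$. If $Z$ has weights $w$, and $X$ gives weight $x>0$ to plan $i$, then*
> $$C_X(xp_i)\le a_i,\qquad C_Z(xp_i)\ge a_i+d_i\Big(1-\frac{w_i}x\Big)-\frac{2\eta}x.$$

*Proof.* Every lottery returns $0$ with probability at least $p_0$, and $1$ with probability at least $1-2\eta$. This gives the first claim. The bound on $C_X$ follows from $F_X(a_i)\ge xp_i$. Finally,
$$S_Z(a_{i+1})\le p_0+\sum_{l<i}w_lp_l+w_ip_id_i\le(2\eta+w_id_i)p_i.$$
Apply (1) with $b=a_{i+1}$. □

> **Lemma A.5.** *Fix a lottery $Z$ in the staircase, and let $D(X)=\sup_\alpha(C_Z(\alpha)-C_X(\alpha))$. There are $\psi\in\mathcal C$ and $\psi'\in\mathcal R$ such that every lottery $X$ satisfies*
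> $$\psi[Z]-\psi[X]=D(X),\qquad\psi'[Z]-\psi'[X]\ge D(X)/2-\eta.$$

*Proof.* The functional $\psi[X]=\inf_\alpha\{C_X(\alpha)+C_Z(1)-C_Z(\alpha)\}$ has the form (3) and satisfies the first claim. For the second, let $\psi'=\inf_\alpha\psi_{\mu_\alpha}$, where
$$\mu_\alpha=\tfrac12\delta_\alpha+\tfrac12C_Z(\alpha)\,\delta_{p_0}+\tfrac12(1-C_Z(\alpha))\,\delta_1.$$
Lem. A.4 gives $\psi_{\mu_\alpha}[Z]\ge\frac12-\eta$ and $\psi_{\mu_\alpha}[X]\le\frac12-\frac12(C_Z(\alpha)-C_X(\alpha))$. □

> **Lemma A.6.** *Suppose every plan has mean $3/4$ and returns $1$ with probability at least $1/2$. Fix a modulus $m$ and a lottery $Z$. There is a $\psi\in\mathcal R_m$ such that*
> $$\psi[Z]-\psi[X]\ge\int(C_Z-C_X)\,d\nu$$
> *for every lottery $X$ and every finite measure $\nu$ with $g_\nu\le m/6$.*

*Proof.* Every lottery has $C(1)=3/4$ and $C(1/2)=1/2$. Let $\psi$ be the infimum of $\psi_\mu$ over probability measures with $g_\mu\le m$ and $\psi_\mu[Z]\ge5/8$. This set contains $\delta_1$. Hence $\psi\in\mathcal R_m$ and $\psi[Z]\ge5/8$.

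The mass of $\nu$ is $\kappa=g_\nu(1)\le1/6$. For $0\le\theta\le1/2$, consider
$$\mu=\nu+\theta\delta_{1/2}+(1-\kappa-\theta)\delta_1.$$
For $u\le1/2$, we have $g_\mu(u)\le m(u)/6+3u/2\le m(u)$. For $u\ge1/2$, we have $g_\mu(u)\le1=m(u)$.

At $\theta=0$, $\psi_\mu[Z]\ge\frac34(1-\kappa)\ge\frac58$. At $\theta=1/2$, $\psi_\mu[Z]\le\frac58$, because $C_Z\le3/4$. Choose $\theta$ so that $\psi_\mu[Z]=5/8$. Then
$$\psi[X]\le\psi_\mu[X]=\tfrac58-\int(C_Z-C_X)\,d\nu.\qquad\square$$

## B. Short Proofs

### B.1. Proof of Theorem 3.1

**Upper Bound.** Discard plans of zero weight. Then $F_{X_i}$ vanishes wherever $F_Z$ does. By (2), (4) and Lem. A.1,
$$\psi[Z]-\psi[X_i]\le\frac14\int_{\{x\in[0,1]:F_Z(x)>0\}}\frac{F_{X_i}(x)}{F_Z(x)}\,dx.$$
The $w$-average of the right side is at most $1/4$. This proves the inequality and gives $\Gamma_1(\mathcal C)\le1/4$.

**Sharpness within $\mathcal R$.** Take the plans $B_{2\eta}$ and $B_{\eta^2}$, with
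$$\psi=\min\{C(2\eta),\ \tfrac12C(\eta^2)+\tfrac12C(1)\}.$$
The first plan is worth $0$ and the second at most $1/2$. Their equal lottery is $B_{\eta+\eta^2/2}$, whose value tends to $1/2$ as $\eta\to0$.

**The Best Plan.** The bound $\Gamma_1(\mathcal C)\ge1/4$ is the case $k=1$ of Thm. 3.2, proved below. For $\mathcal R$, take the staircase with $a=(0,\frac25,1)$ and $w=(\frac8{23},\frac{15}{23})$, and let
$$\psi=\min\{\tfrac23C(p_1)+\tfrac13C(1),\ \tfrac56C(p_2)+\tfrac16C(p_0)\}.$$
Apply Lem. A.4 with $x=1$. The first expression is at most $1/3$ on $X_1$, and the second is at most $1/3$ on $X_2$. On $Z$, both are at least $\frac13+\frac4{23}-2\eta$. Let $\eta\to0$.

**No Multiplicative Guarantee.** Take $a=(t^2,t,1)$, equal weights, $\eta=t^2/4$, and
$$\psi=\min\{C(p_1),\ tC(p_2)+(1-t)C(p_0)\}.$$
By Lem. A.4, both plans are worth at most $t^2$. Also $C_Z(p_1)\ge t/2$ and $C_Z(p_2)\ge1/2$, so $\psi[Z]\ge t/2$. □

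### B.2. Proofs of Theorems 3.2 and 3.3

**Upper Bounds.** Apply Lem. A.2 at the thresholds $j/(k+1)$ for $1\le j\le k$. The inequality $S_X\le S_Z$ also holds at $0$, where both sides vanish. For each $\alpha$, apply Lem. A.3 at the largest of these $k+1$ thresholds not exceeding $q_Z(\alpha)$. This gives $C_Z-C_X\le1/(k+1)$ at every level. By (4), $\Gamma_k(\mathcal C)\le1/(k+1)$.

For uniform lotteries, put $K=\lceil\sqrt k\rceil$. First obtain a $K$-lottery $X$ as above, with weights $x_i$. The integers $\lfloor(k+K-1)x_i\rfloor$ sum to more than $k-1$. Decrease them to nonnegative integers $n_i$ summing to $k$, and let $X'$ have weights $n_i/k$. Then
$$F_{X'}\le\frac{k+K-1}{k}F_X.$$
By (2), (4) and Lem. A.1, passing from $X$ to $X'$ loses at most $(K-1)/k$. The total loss is at most $1/(K+1)+(K-1)/k\le2/\sqrt k$.

**Lower Bounds.** Take the staircase with $N=2k$ and $d_i=w_i=1/(2k)$. Every $k$-lottery gives some plan weight at least $1/k$, so Lem. A.4 yields
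$$D(X)\ge\frac1{4k}-2k\eta.$$
Apply Lem. A.5 and let $\eta\to0$. This completes Thm. 3.2.

For Thm. 3.3, take $N=K+1$. Set $d_i=1/(2K)$ and $w_i=1/(2k)$ for $i\le K$. Set $d_N=1/2$ and $w_N=1-K/(2k)$.

If a uniform $k$-lottery uses a plan $i\le K$, that plan has weight at least $1/k$, and $D(X)\ge1/(4K)-2k\eta$. Otherwise it uses only plan $N$, and
$$D(X)\ge\frac K{4k}-2\eta\ge\frac1{4K}-2\eta.$$
Again apply Lem. A.5 and let $\eta\to0$. □

## C. Proof of Theorem 3.4

**Proof Sketch.** We split the CVaR levels into blocks, with block $j$ spanning $2^j$ doublings of probability. Spending about $K_j$ thresholds on it gives error proportional to $2^j/K_j^2$. Balancing these errors against the weight that $m$ allows each block gives the upper bound.

For the lower bound, each omitted plan leaves a kink in $S_X-S_Z$. We choose the plans so that a positive weighted average of $S_X-S_Z$ always vanishes. The kinks then force positive shortfall errors, which we turn into CVaR errors.

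**Notation.** The letter $c$ denotes positive absolute constants that may change between occurrences. Put
$$J=\lfloor\log_2k\rfloor,\qquad\beta_j=2^{-2^j},\qquad v_j=\sqrt{2^jm(\beta_j)},\qquad V=\sum_{j=0}^Jv_j.$$
Note that $\beta_{j+1}=\beta_j^2$ and $V\ge1$. The terms of $\Lambda_k$ decrease, so Cauchy condensation gives $\Lambda_k\le V\le2\Lambda_k$. It suffices to prove
$$cV^2/k^2\le\Gamma_k(\mathcal R_m)\le32V^2/k^2.$$

### C.1. Upper Bound

For $k\le32$, Thm. 3.2 suffices. Assume $k>32$, fix a lottery $Z$, and write $q=q_Z$.

Partition $(0,1]$ into the blocks $(2\beta_{j+1},2\beta_j]$ for $j<J$ and a final block $(0,2\beta_J]$. Denote block $j$ by $(\alpha_j^-,\alpha_j^+]$, and set
$$\ell_j=q(\alpha_j^+)-q(\alpha_j^-),\qquad K_j=\Big\lceil\frac{kv_j}{4V}\Big\rceil.$$
Then $\sum_j\ell_j\le1$. For $0\le i<K_j$, give block $j$ the thresholds
$$q(\alpha_j^-)+\frac{i\ell_j}{K_j}\qquad\text{and, if }j<J,\qquad q\big(\alpha_j^-\,2^{i2^j/K_j}\big).$$
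There are at most $2\sum_jK_j\le k/2+2(J+1)\le k$ thresholds. Let $X$ be the $k$-lottery from Lem. A.2.

Fix $\alpha$ in block $j$. Let $b$ be the largest threshold of that block not exceeding $q(\alpha)$. The first family of thresholds ensures $q(\alpha)-b\le\ell_j/K_j$. If $j<J$, the second ensures $q(u)\le b$ for all $u\le\alpha2^{-2^j/K_j}$. Since $1-2^{-r}\le r$, Lem. A.3 gives
$$C_Z(\alpha)-C_X(\alpha)\le\frac{2^j\ell_j}{K_j^2}.\tag{5}$$
For $j=J$, Lem. A.3 gives the bound $\ell_J/K_J$. This also implies (5), because $K_J\le\lceil k/4\rceil\le2^J$.

If $g_\mu\le m$, block $j$ has $\mu$-mass at most $g_\mu(2\beta_j)\le2m(\beta_j)$. By (4) and (5), every $\psi\in\mathcal R_m$ satisfies
$$\psi[Z]-\psi[X]\le\sum_j\frac{2v_j^2\ell_j}{K_j^2}\le\frac{32V^2}{k^2}.\qquad\square$$

### C.2. Lower Bound

**Step 1: Weights for the groups.** For $0\le j\le J$, put $t_j=m(\beta_{j+5})$. Define
$$\tau_j=t_j-t_{j+1}\ \ (j<J),\qquad\tau_J=t_J,\qquad u_j=\sqrt{2^j\tau_j},\qquad U=\sum_{j=0}^Ju_j.$$
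Then $\sum_j\tau_j=t_0\le1$. Since $\sqrt{t_j}\le\sum_{l\ge j}\sqrt{\tau_l}$, summing a geometric series gives $\sum_j\sqrt{2^jt_j}\le4U$. Also,
$$V\le\sum_{j<5}2^{j/2}+2^{5/2}\sum_{j=0}^J\sqrt{2^jt_j},\qquad t_0\ge2^{-31}.$$
Together these imply $U\ge cV$. It remains to force a loss of $cU^2/k^2$.

**Step 2: Sizes of the groups.** Let $n_j=20ku_j/U$. Retain only those $j$ with $n_j\ge4\sqrt{2^jk}$. The discarded $n_j$ sum to less than $14k$, so the retained ones sum to at least $6k$. From now on, $j$ ranges over retained indices.

Put $N_j=\lceil n_j\rceil$ and $r_j=2^j/N_j$. Then $4\le N_j\le2n_j$ and $r_j\le1$. Moreover,
$$\tau_j\ge\frac{U^2}{25k},\qquad\frac{\tau_jr_j}{N_j}=\frac{u_j^2}{N_j^2}\ge\frac{U^2}{1600k^2}.\tag{6}$$

Let $N=1+\sum_jN_j\le41k$, $s=1/(4N)$, and $b_i=is$ for $1\le i\le N$. Partition $\{1,\dots,N-1\}$ into consecutive groups $I_j$ of sizes $N_j$, arranged in decreasing order of $j$.

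Define numbers $F_i$ as follows. Within $I_j$, they increase geometrically with ratio $2^{r_j}$ and end at $\beta_{j+3}$. Set $F_0=0$ and $F_N=2^{-7}$. For $i\in I_j$,
$$2\beta_{j+4}\le\beta_j\beta_{j+3}<F_i\le\beta_{j+3}.\tag{7}$$
Thus the whole sequence increases, and $M_i:=F_i-F_{i-1}>0$.

**Step 3: The MDP.** Define
$$f(a)=16\big(\tfrac38-a\big)_++\sum_j\frac{\tau_j}{N_j}\sum_{i\in I_j}\frac{(b_i-a)_+}{F_i},\qquad\lambda=\sum_{i=1}^NM_if(b_i).$$
Since $b_i\le1/4$, we have $f(b_i)\ge2$ and $\sum_lM_l(b_i-b_l)_+\le F_i/4$. Hence $\lambda\le6\cdot2^{-7}+1/4<1/2$. Put
$$\rho_i=\lambda/f(b_i)\le\tfrac14,\qquad w_i=M_i/\rho_i.$$
The weights $w_i$ sum to one. Let
$$Y_i=\begin{cases}b_i&\text{with probability }\rho_i,\\[2pt] \dfrac{1/4-\rho_ib_i}{1/2-\rho_i}&\text{with probability }\frac12-\rho_i,\\[6pt] 1&\text{with probability }\frac12.\end{cases}$$
The middle value lies in $[1/2,1]$. Therefore $\mathbb EY_i=3/4$ and $\mathbb Ef(Y_i)=\lambda$.

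Let $Z$ be the $w$-mixture of the $Y_i$. Below $1/2$, its law consists of the masses $M_i$ at the points $b_i$.

Our MDP has one step and $N$ actions. The return law of action $i$ is the equal mixture of the laws of $Y_i$ and $Z$. The lottery with weights $w$ then has return $Z$. The hypotheses of Lem. A.6 hold, and we let $\psi\in\mathcal R_m$ be the measure it provides.

**Step 4: Omitted plans force shortfall errors.** Fix any $k$-lottery $X$, and put
$$e_i=\frac{S_X(b_i)-S_Z(b_i)}{F_i},\qquad e_*=S_X(\tfrac38)-S_Z(\tfrac38).$$
Since $\mathbb Ef(X)=\lambda=\mathbb Ef(Z)$,
$$16e_*+\sum_j\frac{\tau_j}{N_j}\sum_{i\in I_j}e_i=0.\tag{8}$$

Call $i\in I_j$ *interior* if $i\pm1\in I_j$. There are at least $\sum_jN_j/2\ge3k$ interior indices, so $X$ omits at least $2k$ of the corresponding plans. Let $o_j$ count the omitted interior indices in $I_j$.

At such an index, $X$ has mass $M_i/2$ at $b_i$. Taking the second difference of $S_X-S_Z$ gives
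$$F_{i-1}e_{i-1}-2F_ie_i+F_{i+1}e_{i+1}=-sM_i/2.$$
Here $F_{i-1}\le F_i$, $F_{i+1}\le2F_i$ and $M_i=F_i(1-2^{-r_j})\ge F_ir_j/2$. It follows that
$$|e_{i-1}|+2|e_i|+2|e_{i+1}|\ge sr_j/4.$$
Summing within a group gives $\sum_{i\in I_j}|e_i|\ge o_jsr_j/20$. By (6), $\sum_jo_j\ge2k$ and $s\ge1/(164k)$,
$$\sum_j\frac{\tau_j}{N_j}\sum_{i\in I_j}|e_i|\ge\frac{cU^2}{k^2}.$$
The positive terms of (8) account for half of its total absolute value. Thus
$$16(e_*)_++\sum_j\tau_j\max_{i\in I_j}(e_i)_+\ge\frac{cU^2}{k^2}.$$

Now set $\bar e_j=\min\{s,\max_{i\in I_j}(e_i)_+\}$. If some $\bar e_j$ equals $s$, then $\tau_j\bar e_j\ge cU^2/k^2$ by (6). Otherwise the truncation changes nothing. In both cases,
$$16(e_*)_++\sum_j\tau_j\bar e_j\ge\frac{cU^2}{k^2}.\tag{9}$$

**Step 5: Shortfall errors force CVaR errors.** Suppose $\bar e_j>0$, and choose $i\in I_j$ with $e_i\ge\bar e_j$. The function $S_Z$ has slope $F_i$ on $[b_i,b_i+s]$, so $S_X(b_i)\ge S_Z(b_i+\bar e_j)$. At the level $\alpha_j=F_X(b_i)$, equation (1) gives
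$$C_X(\alpha_j)=b_i-\frac{S_X(b_i)}{\alpha_j}\le b_i-\frac{S_Z(b_i+\bar e_j)}{\alpha_j}\le C_Z(\alpha_j)-\bar e_j.$$
Every lottery satisfies $F_X\ge F_Z/2$. By (7), $\alpha_j\ge\beta_{j+4}$.

If $e_*>0$, then $S_X(\frac38)\ge S_Z(\frac38+e_*)$, because $S_Z$ is $1$-Lipschitz. The same argument gives $C_X(\alpha_*)\le C_Z(\alpha_*)-e_*$ at $\alpha_*=F_X(\frac38)\ge2^{-8}$.

**Step 6: One distortion collects the errors.** Define
$$\nu=2^{-14}\Big(16\,\delta_{\alpha_*}+\sum_{j:\bar e_j>0}\tau_j\delta_{\alpha_j}\Big),$$
omitting the first term if $e_*\le0$. We check that $g_\nu\le m/6$. Fix $u\in(0,1]$ and bound three contributions, before scaling by $2^{-14}$.

- The first term contributes at most $16\min\{1,2^8u\}\le2^{11}m(u)$.
- The indices with $\beta_{j+5}\le u$ contribute at most the sum of their $\tau_j$. By telescoping, this is at most $m(u)$.
- Each remaining index contributes at most
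$$\frac{\tau_ju}{\alpha_j}\le\frac{m(\beta_{j+5})\,u}{\beta_{j+4}}\le\frac{m(u)\,\beta_{j+5}}{\beta_{j+4}}=m(u)\beta_{j+4},$$
since $m(u)/u$ is nonincreasing. These terms sum to at most $m(u)$.

Hence $g_\nu\le2^{-14}(2^{11}+2)m\le m/6$. Lem. A.6, Step 5 and (9) now give
$$\psi[Z]-\psi[X]\ge\int(C_Z-C_X)\,d\nu\ge\frac{cU^2}{k^2}.$$
The measure $\psi$ was fixed before $X$ was chosen, so this holds for every $k$-lottery. Since $U\ge cV$, the proof is complete. □
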